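# The Divergence Sets the Exponent: Minimax Sample Complexity of Distributionally Robust Reinforcement Learning with Continuous States

Claude

*Autonomous unpublished manuscript*

## Abstract

Does distributional robustness make reinforcement learning in a continuous state space statistically harder? We answer this question for nonlinear dynamics with Gaussian noise whose mean lies in a Matérn reproducing kernel Hilbert space. For a large class of divergences, including Kullback–Leibler (KL), chi-square, total variation (TV) and Hellinger, we determine the minimax sample complexity in the accuracy and the horizon up to logarithmic factors. The divergence determines the *exponent* of the rate. Chi-square robustness costs no more than standard reinforcement learning, and its exponent stays bounded as the state dimension grows. KL and TV robustness are polynomially more expensive, with an exponent that grows linearly in the state dimension. Between these cases we locate every phase transition. The optimal algorithm searches for model errors along its current policy and in its currently worst states. We also determine the minimax rates for fixed designs and for online interaction. Both are polynomially worse than adaptive simulation for an explicit range of divergences.

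## 1 Introduction

Control policies are often trained in an expensive simulator and then deployed on a system that behaves somewhat differently. Distributionally robust reinforcement learning (RL) guards against this mismatch by optimizing the worst case over a divergence ball around the simulator's transition law. The practitioner has to choose the divergence, and should know how many simulator calls each choice costs.

Ramesh, Sessa, Hu, Krause and Bogunovic [1] formulated this problem for continuous states and kernelized dynamics. Their Maximum Variance Reduction (MVR) algorithm learns the dynamics uniformly, and their bounds scale with the maximum information gain. The bounds have accuracy factor $\epsilon^{-2}$ for KL and TV and $\epsilon^{-4}$ for $\chi^2$. They give no lower bounds, and they leave better $\chi^2$ rates and the online and offline settings open.

In this work, we determine the true rates for Matérn kernels. Gaussian noise rarely lands in a small region of the state space, so a standard learner can ignore model errors confined to such a region. An adversary can steer the system there, and the divergence decides how often. As a result, $\chi^2$ is the easiest of the three uncertainty sets, by a polynomial margin.

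### 1.1 Related Work

Robust Markov decision processes (MDPs) go back to [2, 3]. For finite state spaces, generative-model bounds appear in [4, 5, 6]. Shi et al. [5] showed that TV robustness is never harder than standard RL there, while $\chi^2$ robustness can be much harder. In these results the exponent of $1/\epsilon$ is always two. For continuous states, Li et al. [7] obtain $\epsilon^{-2}$ bounds for mixture ambiguity sets, and Huang et al. [8] give upper bounds for an actor–critic method under coverage conditions.

Divergence-dependent exponents occur in the work of Duchi and Namkoong [9] and of Wang et al. [10]. There the adversary inflates rare events of an *unknown distribution*. Our lower bounds also use inflation of rare events, but our noise law is known and the unknown object is a smooth function that can be queried anywhere.

The closest rate result is due to Hu and Simchi-Levi [11], who determine the minimax regret of *non-robust* episodic RL with Sobolev transition densities. Our baseline exponent $\beta_0$ corresponds to their regret exponent $e_B=1-1/\beta_0$. The observation that bounded transition densities allow rates better than the information-gain rate is also theirs. Our subject is what happens to this gain under robustness.

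We borrow several tools. Multiscale thresholding and the distinction between dense and sparse regimes come from nonparametric estimation [12]. Hidden-bump lower bounds follow [13]. Testing a hypothesis on random draws and repairing it after a counterexample is classical [14], and related restarts are used in planning [15].

### 1.2 Main Contributions

Let $d$ and $m$ be the state and action dimensions, $p=d+m$, and $\nu$ the Matérn smoothness. Put
$$\beta_0=2+\frac{p}{\nu+d/2},\qquad \beta_\infty=2+\frac p\nu .$$
With effective horizon $H$ and a random initial state, the minimax sample complexity is $\widetilde\Theta((H/\epsilon)^\beta)$, where $\beta$ is as follows.

| Uncertainty set | Adaptive simulator | Fixed design or online |
|---|---|---|
| None, or $\chi^2$ | $\beta_0$ | $\beta_0$ |
| Cressie–Read of order $k>1$, with $q=\frac{k}{k-1}$ | $\max\{\beta_0,\frac{2\nu+p}{\nu+p/q},\frac{2\nu+m}{\nu+d/q}\}$ | $\max\{\beta_0,\frac{2\nu+p}{\nu+d/q}\}$ |
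| KL, TV, Hellinger | $\beta_\infty$ | $\beta_\infty$ |

These are special cases of Theorems 1 and 2. The theorems express the complexity through one scalar function of the divergence, and they also cover the worst-initial-state criterion of [1].

## 2 Problem Setting

The state space is $\mathcal S=\mathbb R^d$ and the action space is $\mathcal A=[0,1]^m$, with $d,m\ge1$. The discount factor is $\gamma\in[1/2,1)$, and $H=1/(1-\gamma)$. The reward $r:\mathcal S\times\mathcal A\to[0,1]$ is known, Borel, and continuous in the action. With $P_\mu=\mathcal N(\mu,\sigma^2I)$, the nominal next state has law $P_{f(s,a)}$ for an unknown $f$.

**Regularity assumptions:** The coordinates of $f$ extend to functions on $\mathbb R^p$ in the reproducing kernel Hilbert space (RKHS) of a unit-variance Matérn kernel of smoothness $\nu>0$. Their squared norms sum to at most $B^2$, so $f$ takes values in $\mathbb B=\{\mu:|\mu|\le B\}$. This RKHS is the $L^2$-Sobolev space of order $\nu+p/2$, with an equivalent norm [16]. Gaussian noise leaves every compact set, so we express the compact-domain assumption of [1] by requiring $f(s,\cdot)=0$ outside $\mathcal D=[0,1]^d$.

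**Robust Markov decision process:** Let $\phi:[0,\infty)\to[0,\infty)$ be continuous and convex, and vanish only at $1$. Let $D(Q\|P)=\int\phi(dQ/dP)\,dP$, with singular mass charged at rate $\lim_{t\to\infty}\phi(t)/t$. The Cressie–Read divergence of order $k$ has $\phi(t)=\frac{t^k-kt+k-1}{k(k-1)}$. Up to scaling, orders $2$ and $1/2$ give $\chi^2$ and squared Hellinger, and the limit $k\to1$ gives KL.

**Assumption 1.** One of the following holds.

- (a) $\liminf_{t\to\infty}\phi(t)/(t\log t)>0$ and $\rho\ge0$.
- (b) $D$ is TV or Cressie–Read of order $k\in(0,1)$, and $0<\rho<\sup D$.

The case $\rho=0$ is standard RL. Define
$$\mathcal U(\mu)=\{Q:D(Q\|P_\mu)\le\rho\},\qquad \mathcal U=\bigcup_{\mu\in\mathbb B}\mathcal U(\mu),\qquad R_\mu V=\inf_{Q\in\mathcal U(\mu)}\mathbb E_QV .$$
As in [1], policies are stationary and may be randomized. Robust values are the bounded solutions of
$$V^\pi(s)=\int\big[r(s,a)+\gamma R_{f(s,a)}V^\pi\big]\pi(da|s),\qquad V^*(s)=\max_a\big[r(s,a)+\gamma R_{f(s,a)}V^*\big].$$
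Both operators are $\gamma$-contractions. They preserve Borel functions because $R_\mu V$ is continuous in $\mu$ (Lemma 3).

The divergence enters our results through its **amplification function**
$$\psi(\theta)=\max\{y: D(\mathrm{Ber}(y)\|\mathrm{Ber}(\theta))\le\rho\}\quad(0<\theta<1),\qquad \psi(\theta)=1\quad(\theta\ge1).$$
This is the largest probability the adversary can give to an event of nominal probability $\theta$.

**Learning goal:** Let $W_\pi=V^*-V^\pi\ge0$. The *average criterion* asks for $\mathbb E_{P_0}W_{\hat\pi}\le\epsilon$. The *uniform criterion*, used in [1], asks for $\sup_sW_{\hat\pi}(s)\le\epsilon$. The minimax sample complexity is the least number of transitions with which some learner meets the criterion with probability at least $0.9$ for every $(f,r)$. We consider three kinds of access:

- $N_{\rm sim}$: the learner chooses state-action queries adaptively.
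- $N_{\rm fix}$: the queries are chosen, possibly at random, before any response is seen. This includes MVR and offline data from a prescribed design.
- $N_{\rm on}$: the learner chooses actions along one nominal trajectory started from $P_0$.

Constants $c,C$, and those hidden by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the kernel and on $d,m,B,\sigma,\phi,\rho$. They never depend on $\gamma$ or $\epsilon$. For a set, $|A|$ denotes Lebesgue measure. Like [1], we count samples and assume a planning oracle.

## 3 Sampling Algorithm

**Multiscale model:** Partition $[0,1]^p$ into dyadic cubes of each side $w=1,\frac12,\frac14,\dots$. Let $\Pi_If$ be the $L^2(I)$ projection of $f$ onto polynomials of degree less than $\nu+p/2$. If $I'$ is the parent of $I$, the *detail* on $I$ is $g_I=(\Pi_If-\Pi_{I'}f)\mathbf 1_I$. For the root we omit the second term.

**Lemma 1.** *There is a constant $C_0$ such that, with $\|g\|=\sup|g|/C_0$,*
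$$f=\sum_Ig_I\ \text{ on }[0,1]^p,\qquad \sum_{I\text{ of side }w}\|g_I\|^2\le w^{2\nu}.$$

Call a pair $(w,h)$ *admissible* if $0<h\le w^\nu\le1$, and call $K=w^{2\nu}/h^2\ge1$ its *count*. By Lemma 1, at most $K$ cubes of side $w$ have $\|g_I\|\ge h$. With suprema over admissible pairs, define for $\eta\le1$
$$\begin{aligned}
\mathsf T(\eta)&=\sup\{\,w^{-p}h^{-2}:\ h\,\psi(Kw^p)\ge\eta\,\},\\
\mathsf E(\eta)&=\sup\{\,\min(1,Kw^d)\,w^{-p}h^{-2}:\ h\,\psi(Kw^d)\ge\eta\,\},\\
\mathsf F(\eta)&=\sup\{\,w^{-p}h^{-2}:\ h\,\psi(Kw^d)\ge\eta\,\}.
\end{aligned}$$

Each is the cost of finding hidden bumps that cause a loss of $\eta$ per step. A *trap* is an action that is worse than the model predicts. It matters only if the policy uses it, and $\mathsf T$ is the cost of finding traps. An *exit* is an action that is better than predicted. It matters only in states the adversary favors, and $\mathsf E$ is the cost of finding exits. The cost $\mathsf F$ applies when samples cannot be concentrated on those states.

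**Measuring and probing:** Fix a small $\eta$ and let $\ell=\log(1/\eta)$. The coefficients of $\Pi_If$ are expectations of the next state times a bounded polynomial, under a uniform query in $I$. By sub-Gaussian concentration, for $t\le1$, $O(\ell/t^2)$ uniform queries in $I$ and in its parent give an estimate with $\|\hat g_I-g_I\|\le t$. The failure probability is any prescribed power of $\eta$. We call this *measuring $I$ to accuracy $t$*.

The algorithm keeps a set $\mathcal K$ of known cubes. To *probe $I\notin\mathcal K$ at height $h$*, it measures $I$ to accuracy $h/4$. If the estimate has norm at least $3h/4$, it adds $I$ to $\mathcal K$ and stores a new measurement of accuracy $\eta$. Probing a known cube does nothing. The model $\hat f$ is $\sum_{I\in\mathcal K}\hat g_I$, projected onto $\mathbb B$.

**Planning:** Let $\hat V$ solve the optimality equation for $\hat f$, with a supremum over rational actions. Let $\hat\pi(s)$ be the first rational action, in a fixed enumeration, that comes within $\eta$ of this supremum. Order states lexicographically by $(\hat V(s),s_1)$, written $\preceq$, and set
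$$S_\theta=\{s\in\mathcal D:|\{s'\in\mathcal D:s'\preceq s\}|\le\theta\}.$$
Ties have measure zero, so $S_\theta$ has volume $\theta$. It consists of the currently worst states.

**Tests:** A *scale* is a pair $w=2^{-j}$, $h=2^{-i}w^\nu\ge\eta$ with integers $i,j\ge0$. There are $O(\ell^2)$ scales. A scale is *swept* if $Kw^d\ge1$ or $h\psi(Kw^p)\ge\eta$. For the uniform criterion we also sweep scales with $h\ge H\eta$. Every other scale has the following tests, which probe cubes of side $w$ at height $h$.

- *Trap test.* Choose $\theta^*\in(Kw^p,1]$ with $h\psi(\theta^*)=\eta$. Draw $\lceil C\ell/\theta^*\rceil$ uniform states $s\in\mathcal D$. For each, probe the cube containing $(s,\hat\pi(s))$.
- *Exit tests.* There is one for each power of two $\theta\in(w^p,1]$ satisfying
$$h\,\psi(\theta)\min(1,Kw^d/\theta)>\eta.\tag{1}$$
Draw $\lceil C\ell\,h\psi(\theta)/\eta\rceil$ uniform states $s\in S_\theta$. For each, probe all $w^{-m}$ cubes meeting $\{s\}\times\mathcal A$.

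> **Algorithm 1: Trap and Exit Search**
>
> 1. Set $\mathcal K=\emptyset$. For each swept scale $(w,h)$, probe all cubes of side $w$ at height $h$.
> 2. Compute $\hat f$, $\hat V$, $\hat\pi$ and the sets $S_\theta$.
> 3. Run the tests in order of decreasing count $K$. As soon as a cube is added, return to line 2.
> 4. If no test adds a cube, output $\hat\pi$.

The resulting model may be inaccurate in places, but only where this is harmless. Write
$$e_{\hat\pi}(s)=|f-\hat f|(s,\hat\pi(s)),\qquad \bar e(s)=\sup_{a\text{ rational}}|f-\hat f|(s,a).$$

**Lemma 2.** *Let $\eta\le c$. With probability at least $0.9$, Algorithm 1 uses $O(\ell^7(\mathsf T(\eta)+\mathsf E(\eta)))$ queries, plus $O(\ell^3(H\eta)^{-\beta_\infty})$ for the uniform criterion, and its output satisfies the following.*

- **(M1)** *$\mathbb E_Qe_{\hat\pi}\lesssim\ell^3\eta$ for every $Q\in\mathcal U$.*
- **(M2)** *For each $\mu\in\mathbb B$, some $\hat Q\in\mathcal U(\mu)$ has $\mathbb E_{\hat Q}\hat V\le R_\mu\hat V+\eta$ and $\mathbb E_{\hat Q}\bar e\lesssim\ell^3\eta$.*
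- **(M3)** *$\mathbb E_{P_0}\bar e\lesssim\ell^3\eta$. For the uniform criterion, also $\sup\bar e\lesssim\ell^3H\eta$.*

## 4 Sample Complexity

We write $N\approx M$ if $cM\le N\le CM\log^C(H/\epsilon)$.

**Theorem 1** (Minimax sample complexity with a simulator). *Under Assumption 1, for all $\gamma\in[1/2,1)$ and $0<\epsilon\le cH$, the average criterion has*
$$N_{\rm sim}\approx\mathsf T(\epsilon/H)+\mathsf E(\epsilon/H).$$
*For the uniform criterion, the same holds with $\epsilon^{-\beta_\infty}$ added to the right side.*

The added term pays for the first action at a worst-case initial state and is the same for all divergences. Under the uniform criterion, the divergence therefore sets the exponent of the horizon. Under the average criterion, it sets the exponent of both the horizon and the accuracy.

The proof is in Appendices A–D and has three steps.

**Step (i):** We bound the suboptimality asymmetrically. Errors along the learned policy are measured against all adversaries, as in (M1). Errors at other actions are measured only against an adversary for the learned model, as in (M2).

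**Step (ii):** That adversary can be chosen with a density ratio that decreases in $\hat V$. It is then dominated by a combination of uniform laws on the sets $S_\theta$, which the exit tests cover. Lemma 1 limits the number of restarts.

**Step (iii):** For the lower bound, we build an MDP whose optimal value has only two levels. From some states the adversary can remove the upper level and still have budget left. It spends the remainder steering into the small set where the learner errs.

**Other access models:** The same arguments settle the fixed-design and online problems.

**Theorem 2** (Fixed designs and online interaction). *In the setting of Theorem 1, the average criterion has*
$$N_{\rm fix}\approx\mathsf F(\epsilon/H),\qquad N_{\rm on}\approx\mathsf F(\epsilon/H).$$
*For the uniform criterion, add $\epsilon^{-\beta_\infty}$. The fixed-design rate is attained with offline data drawn uniformly from $[0,1]^p$.*

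**Proposition 1** (Standard uncertainty sets). *Up to logarithmic factors, $\mathsf T(\eta)+\mathsf E(\eta)$ and $\mathsf F(\eta)$ equal $\eta^{-\beta}$, with $\beta$ given by the two columns of the table in Section 1.2. The last row holds for TV and for every order $k\in(0,1]$.*

*The price of robustness.* At any fixed radius, $\chi^2$ robustness is free up to logarithms. KL and TV robustness multiply the average-criterion complexity by $(H/\epsilon)^{\beta_\infty-\beta_0}$, up to logarithms. If $m\le2\nu$, then $\beta_0\le4$ in every state dimension, whereas $\beta_\infty$ grows linearly in $d$. This reverses the tabular ordering of TV and $\chi^2$ in [5].

*Comparison with [1].* Substituting the Matérn information gain $\widetilde O(N^{p/(2\nu+p)})$ [17] into the bounds of [1] gives the following for the uniform criterion, omitting constants and logarithms.

| Set | Bound of [1] | Minimax rate |
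|---|---|---|
| $\chi^2$ | $(H^2/\epsilon)^{2\beta_\infty}$ | $\epsilon^{-\beta_\infty}+(H/\epsilon)^{\beta_0}$ |
| TV | $(H^2/\epsilon)^{\beta_\infty}$ | $(H/\epsilon)^{\beta_\infty}$ |
| KL | $(H^2/\epsilon)^{\beta_\infty}$ times an exponential factor | $(H/\epsilon)^{\beta_\infty}$ |

*The value of adaptivity.* The two columns of the first table differ exactly when $2(2\nu+p+d)/p<q<\infty$. In this range every fixed design, including MVR, and every online learner is polynomially suboptimal. For example, take $d=8$, $m=2$ and $\nu=5/2$. The exponent is $46/13$ for $\chi^2$ and $6$ for KL. For order $k=8/7$, it is $4$ with adaptive queries and $30/7$ without.

## 5 Conclusions

For Matérn dynamics, the statistical price of robustness is governed by how much the uncertainty set can inflate a rare event. This one function gives the minimax rate for adaptive simulation, fixed designs and online interaction.

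The results leave logarithmic gaps and do not address computation. They treat $B$, $\sigma$, $\rho$ and the dimensions as fixed, and the constants can be exponentially large when $\sigma$ is small. Rewards range over an unrestricted class, as in [1], and the trap instances use rewards that oscillate at a fine scale. The small-noise regime and the exact adaptive rate for smooth rewards remain open.

## A Properties of the Uncertainty Sets

The divergence is jointly convex and $\theta\le\psi(\theta)\le1$ on $(0,1)$. Hence $\psi$ is concave, nondecreasing and continuous on $(0,\infty)$, and $\psi(\lambda\theta)\le\lambda\psi(\theta)$ for $\lambda\ge1$. The densities of $P_\mu$, $\mu\in\mathbb B$, are uniformly bounded above, and uniformly bounded below on $\mathcal D$. Data processing therefore gives
$$Q(A)\lesssim\psi(\theta)\qquad\text{whenever }Q\in\mathcal U,\ |A|\le\theta,\ \theta>0.\tag{2}$$
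Under Assumption 1(b), mixing $\mathrm{Ber}(\theta)$ with $\mathrm{Ber}(1)$ shows that $\psi\ge\rho/\sup D>0$.

**Lemma 3** (Stability). *Let $\operatorname{sp}V=\sup V-\inf V$. For bounded Borel $V$ and $\mu,\mu'\in\mathbb B$,*
$$|R_\mu V-R_{\mu'}V|\le\min\{C|\mu-\mu'|,\,1-c\}\operatorname{sp}V .$$
*Consequently $\operatorname{sp}\hat V\le1/c$ and $|R_\mu\hat V-R_{\mu'}\hat V|\lesssim|\mu-\mu'|$.*

*Proof.* Put $t=|\mu-\mu'|/\sigma\le2B/\sigma$. It suffices to find, for each $Q\in\mathcal U(\mu)$, some $Q'\in\mathcal U(\mu')$ with $\mathrm{TV}(Q,Q')\le\min\{Ct,1-c\}$.

*Case (a).* Write $dP_{\mu'}/dP_\mu=e^{tZ-t^2/2}$, where $Z$ is standard normal under $P_\mu$. Consider the Markov kernel that keeps a point with probability $\min(1,e^{tZ-t^2/2})$ and otherwise redraws it from the normalization of $(P_{\mu'}-P_\mu)_+$. It maps $P_\mu$ to $P_{\mu'}$. By data processing, it maps $Q$ to some $Q'\in\mathcal U(\mu')$.

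Let $L=dQ/dP_\mu$. The inequalities $L|Z|\le L\log L+e^{|Z|}$ and $L\log L\le C(1+\phi(L))$ give $\mathbb E_Q|Z|\le C$. By Jensen's inequality, $\mathrm{TV}(Q,Q')\le1-e^{-Ct-t^2/2}$, which suffices.

*Case (b).* Here $D(Q\|P_{\mu'})\le\rho+Ct$. For TV this is the triangle inequality. For order $k$, we have $k(1-k)D(Q\|P_\mu)=1-\int u^kp_\mu^{1-k}$, where $p_\mu$ and $u$ are the Lebesgue densities of $P_\mu$ and of the absolutely continuous part of $Q$. By Hölder's inequality, the integral changes by at most $\|p_\mu^{1-k}-p_{\mu'}^{1-k}\|_{1/(1-k)}\le Ct$. Take $Q'=(1-\lambda)Q+\lambda P_{\mu'}$ with $\lambda=Ct/(\rho+Ct)$. Convexity gives $Q'\in\mathcal U(\mu')$, and $\mathrm{TV}(Q,Q')\le\lambda$.

Finally, the Bellman equation gives $\operatorname{sp}\hat V\le1+(1-c)\operatorname{sp}\hat V$. ∎

**Lemma 4** (Monotone adversary). *For each $\mu\in\mathbb B$ there is $\hat Q\in\mathcal U(\mu)$ with $\mathbb E_{\hat Q}\hat V\le R_\mu\hat V+\eta$ such that, for every Borel $A\subset\mathcal D$ and every power of two $\theta_0\le1$,*
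$$\hat Q(A)\lesssim\psi(\theta_0)+\sum_{\theta_0<\theta\le1}\psi(\theta)\frac{|A\cap S_\theta|}{\theta},$$
*where the sum is over powers of two.*

*Proof.* In case (b), $\psi(\theta_0)\gtrsim1$ and any $\eta$-optimal law works.

In case (a), take an $\eta$-optimal law, with density ratio $L$. Under $P_\mu$, the rank $U(s)=P_\mu\{s':s'\preceq s\}$ is uniform on $[0,1]$, and $\hat V$ is almost surely a nondecreasing function of $U$. Let $L^\downarrow$ be the nonincreasing rearrangement of $L$, and set $d\hat Q=L^\downarrow(U)\,dP_\mu$. The divergence is unchanged. By the Hardy–Littlewood rearrangement inequality, the expectation of $\hat V$ does not increase.

On $S_\theta\setminus S_{\theta/2}$, monotonicity and (2) give
$$L^\downarrow(U)\le\frac{\hat Q(S_{\theta/2})}{P_\mu(S_{\theta/2})}\lesssim\frac{\psi(\theta)}{\theta}.$$
Sum over these layers, and bound $\hat Q(S_{\theta_0})$ by (2). ∎

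## B Theoretical Guarantees of the Sampling Algorithms

### B.1 Multiscale Model

*Proof of Lemma 1.* Let $\alpha=\nu+p/2$. Let $|f|_{\alpha,I}$ be the top-order Sobolev seminorm on $I$, in Slobodeckij form if $\alpha$ is not an integer. The Bramble–Hilbert lemma [18] states that, on the unit cube, the Sobolev distance from $f$ to the polynomials of degree less than $\alpha$ is at most a constant times this seminorm. Since $\alpha>p/2$, the Sobolev norm controls the supremum norm. The projection $\Pi_I$ fixes these polynomials and is bounded on $L^\infty(I)$ uniformly in $I$. Rescaling gives
$$\sup_I|f-\Pi_If|\lesssim w^\nu|f|_{\alpha,I}.$$
Squared seminorms over disjoint cubes sum to at most $CB^2$. Applying the display to $I$ and its parent proves the bound on the details. The partial sums of the series telescope to $\Pi_If$, which converges to $f$. ∎

We record two elementary facts. First, for a fixed dyadic $w$ and $0\le x\le w^\nu$,
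$$x\le2\eta+2\sum_{h:\,(w,h)\text{ a scale}}h\,\mathbf 1\{h\le x\}.\tag{3}$$
Only $O(\ell)$ levels have $w^\nu\ge\eta$, and the details at all finer levels contribute $O(\eta)$ at each point.

Second, each $\mathsf N\in\{\mathsf T,\mathsf E,\mathsf F\}$ satisfies
$$\mathsf N(\eta)\le\lambda^{\beta_\infty}\mathsf N(\lambda\eta)\qquad(1\le\lambda\le1/\eta).\tag{4}$$
Indeed, let $(w,h)$ be feasible for $\eta$. If $\lambda^{1/\nu}w\le1$, then $(\lambda^{1/\nu}w,\lambda h)$ has the same count, is feasible for $\lambda\eta$, and has cost smaller by a factor of at most $\lambda^{\beta_\infty}$. Otherwise the cost of $(w,h)$ is at most $\lambda^{p/\nu}\eta^{-2}$, and we compare with the feasible pair $(1,\lambda\eta)$. Since $\mathsf N(1)=1$, we also obtain $1\le\mathsf N(\eta)\le\eta^{-\beta_\infty}$.

### B.2 Proof of Lemma 2

**Step (i): a good event.** Call one execution of lines 2–3 a round. Every round but the last adds a cube of side at least $\eta^{1/\nu}$, so there are at most $\eta^{-O(1)}$ rounds. Each test draws at most $\eta^{-O(1)}$ states. For a scale $(w,h)$, let $M_{w,h}$ be the union of the cubes of side $w$ with $\|g_I\|\ge h$ that are not currently known. Let $A_{w,h}$ be its projection onto the states, so $|A_{w,h}|\le Kw^d$.

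With large enough constants, a union bound shows that the following hold with probability at least $0.9$.

- All measurements are accurate.
- Every completed trap test with $|\{s:(s,\hat\pi(s))\in M_{w,h}\}|>\theta^*$ has drawn a state from this set.
- Every completed exit test with $|A_{w,h}\cap S_\theta|/\theta>\eta/(h\psi(\theta))$ has drawn a state from $A_{w,h}$.

We work on this event. A probe at height $h$ then adds an unknown cube whenever $\|g_I\|\ge h$, and only if $\|g_I\|\ge h/2$. The probes of one scale therefore add at most $4K$ cubes in total.

**Step (ii): accuracy.** By Lemma 1 and (3),
$$|f-\hat f|\lesssim\ell\eta+\sum_{(w,h)}h\,\mathbf 1_{M_{w,h}}.\tag{5}$$
Swept scales have $M_{w,h}=\emptyset$. This proves the uniform part of (M3).

Fix an unswept scale, which necessarily has $w<1$. Its trap test added nothing in the last round. Hence $\{s:(s,\hat\pi(s))\in M_{w,h}\}$ has volume at most $\theta^*$. By (2), this scale contributes $O(h\psi(\theta^*))=O(\eta)$ to $\mathbb E_Qe_{\hat\pi}$. Summing over scales proves (M1).

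For every power of two $\theta\in(w^p,1]$, we have
$$h\,\psi(\theta)\,|A_{w,h}\cap S_\theta|/\theta\le\eta.\tag{6}$$
If (1) holds, this is because the exit test added nothing. Otherwise it follows from $|A_{w,h}|\le Kw^d$. Also $h\psi(w^p)\le h\psi(Kw^p)<\eta$. Lemma 4 with $\theta_0=w^p$ now gives $h\hat Q(A_{w,h})\lesssim\ell\eta$, and (5) proves (M2). Taking $\theta=1$ in (6) gives $h|A_{w,h}|\le\eta$, which completes (M3).

**Step (iii): number of queries.** Abbreviate $\mathsf T=\mathsf T(\eta)$ and $\mathsf E=\mathsf E(\eta)$.

*Sweeps.* A sweep costs $O(\ell w^{-p}h^{-2})$. In the three sweeping cases, $w^{-p}h^{-2}$ is at most $\mathsf E$, $\mathsf T$ and $(H\eta)^{-\beta_\infty}$, respectively.

*Stored measurements.* Define $w_0$ by $w_0^{2\nu+p}=\eta^2$. At each level, at most $\min(w^{-p},4w^{2\nu}/\eta^2)\le4w_0^{-p}$ cubes are added. Their measurements cost $O(\ell w_0^{-p}\eta^{-2})$. This is $O(\ell\,\mathsf T)$, because $(w_0,\eta)$ is feasible for $\mathsf T$.

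*One trap test.* Its probes cost $O(\ell^2/(\theta^*h^2))$. Define $\bar w$ by $\bar w^{2\nu+p}=h^2\theta^*$. Since $\theta^*>Kw^p$, we have $w<\bar w\le1$. The pair $(\bar w,h)$ has count $\bar K\ge K$ and satisfies $\bar K\bar w^p=\theta^*$. It is therefore feasible for $\mathsf T$, and
$$\frac{K}{\theta^*h^2}\le\frac{\bar K}{\theta^*h^2}=\bar w^{-p}h^{-2}\le\mathsf T .$$

*One exit test.* Its probes cost $O(\ell^2w^{-m}\psi(\theta)/(h\eta))$. Put
$$\theta'=Kw^d<1,\qquad\bar\theta=\max(\theta,\theta'),\qquad\bar h=\eta/\psi(\bar\theta),\qquad\bar w^{2\nu+d}=\bar h^2\bar\theta .$$
Condition (1) gives $\bar h\bar\theta\le h\theta'$, both when $\theta\le\theta'$ and when $\theta>\theta'$. Hence $\bar h\le h$. Since $w^{2\nu+d}=h^2\theta'$, also $\bar w\le w$. The pair $(\bar w,\bar h)$ has count $\bar\theta\bar w^{-d}\ge K\ge1$, so it is admissible and feasible for $\mathsf E$. Thus
$$K\,\frac{w^{-m}\psi(\theta)}{h\eta}\le\frac{\theta'w^{-p}}{h\bar h}\le\bar\theta\,\bar w^{-p}\bar h^{-2}\le\mathsf E .$$

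*Restarts.* One run of a test with count $K$ therefore costs $O(\ell^2(\mathsf T+\mathsf E)/K)$. A round that reaches this test either is the last round or ends with an addition by a test of count at most $K$. There are $O(\ell^2K)$ such additions. Summing over the $O(\ell^3)$ tests gives $O(\ell^7(\mathsf T+\mathsf E))$. ∎

### B.3 Non-adaptive Estimation

**Lemma 5.** *Let $\eta\le c$ and $n=2\mathsf F(\eta)$, with $(H\eta)^{-\beta_\infty}$ added for the uniform criterion. From $N=\lceil C\ell n\rceil$ independent uniform queries, one can construct $\hat f$ satisfying (M1)–(M3) with probability at least $0.95$.*

*Proof.* Put $t_w=(nw^p)^{-1/2}$. There are at most $2n\le\eta^{-O(1)}$ cubes with $t_w\le1$. By Chernoff's inequality and a union bound, with probability at least $0.95$ each of them receives at least $Nw^p/2$ samples and is measured to accuracy $t_w$.

Keep $\hat g_I$ if $t_w\le1$ and $\|\hat g_I\|>2t_w$, and set it to zero otherwise. Sum the details and project onto $\mathbb B$. The error in each detail is at most $3\min(\|g_I\|,t_w)$. By (3),
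$$\bar e\lesssim\ell\eta+\sum_{(w,h):\,h\le t_w}h\,\mathbf 1_{A'_{w,h}}$$
for sets of states with $|A'_{w,h}|\le Kw^d$.

Each scale in this sum has $w^{-p}h^{-2}\ge n>\mathsf F(\eta)$, so $h\psi(Kw^d)<\eta$. By (2), $\mathbb E_Q\bar e\lesssim\ell^2\eta$ for every $Q\in\mathcal U$. For the uniform criterion, $h^{-\beta_\infty}\ge w^{-p}h^{-2}\ge n$ also gives $h\le H\eta$. These bounds imply (M1)–(M3). ∎

## C Sample Complexity Upper Bounds

**Step (i): from model error to suboptimality.** Assume (M1)–(M3), and put
$$x=\sup_{\mu\in\mathbb B}(R_\mu V^*-R_\mu\hat V),\qquad y=\sup_{\mu\in\mathbb B}(R_\mu\hat V-R_\mu V^{\hat\pi}).$$
By continuity, the maximum defining $V^*$ equals the supremum over rational actions. The Bellman equations and Lemma 3 give, pointwise,
$$V^*\le\hat V+\gamma x+C\bar e,\qquad\hat V\le V^{\hat\pi}+\gamma y+\eta+Ce_{\hat\pi}.\tag{7}$$

Integrating the first inequality against the law in (M2) yields $x\le\gamma x+C\ell^3\eta$. Next, integrate the second against $Q\in\mathcal U(\mu)$, apply (M1), and take the infimum over $Q$. This yields $y\le\gamma y+C\ell^3\eta$. Substituting both bounds into (7),
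$$W_{\hat\pi}(s)\lesssim H\ell^3\eta+\bar e(s).$$
By (M3), the relevant criterion holds with error $O(H\ell^3\eta)$.

**Step (ii): simulators and fixed designs.** Take $\eta=(\epsilon/H)\log^{-4}(H/\epsilon)$. For $\epsilon\le cH$, the error is at most $\epsilon$. Lemmas 2 and 5, together with (4), give the upper bounds on $N_{\rm sim}$ and $N_{\rm fix}$. Algorithm 1 is stopped if it exceeds the budget of Lemma 2.

**Step (iii): online interaction.** Play uniform actions and split the trajectory into blocks of three transitions. Given the past, the first transition of a block ends outside $\mathcal D$ with probability at least $c$. In that case the next state $s$ has law $P_0$. Accept it with probability $\mathbf 1_{\mathcal D}(s)\min_{\mathcal D}p_0/p_0(s)$, and if it is accepted, record the third transition.

The records are independent uniform queries, and each block produces one with conditional probability bounded below by a positive constant. Thus $O(N)$ steps supply the data for Lemma 5 with probability at least $0.95$. ∎

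## D Sample Complexity Lower Bounds

### D.1 An MDP with a Two-Level Optimal Value

Let $\mathbf e_1$ be the first coordinate vector. Fix a smooth $b:\mathbb R^d\to[0,\mu_0]$ supported inside $\mathcal D$ and equal to $\mu_0>0$ on $[\frac13,\frac23]^d$. Scale it so that $(s,a)\mapsto b(s)\mathbf e_1$ has an extension of RKHS norm at most $B/2$.

The least probability the adversary can leave on an event of nominal probability $x$ is $\underline\psi(x)=1-\psi(1-x)$. This function is convex on $[0,1)$ and vanishes exactly on an interval $[0,\tau]$. If $\rho=0$, then $\tau=0$. Otherwise $\tau\in(0,1)$ solves $D(\mathrm{Ber}(0)\|\mathrm{Ber}(\tau))=\rho$. A solution exists because this expression increases continuously and strictly from $0$ to $\sup D$.

Choose a half-space $\{s_1>z\}$ whose probability $\zeta(\mu)$ under $P_{\mu\mathbf e_1}$ satisfies
$$\zeta(\mu_0)>\tau,\qquad\zeta'(\mu_0)>0,\qquad\text{and}\quad\zeta(0)<\tau\ \text{ if }\rho>0 .$$
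Choose a cube $X\subset[\frac13,\frac23]^d$ so small that these strict inequalities persist for $G=\{s_1>z\}\setminus X$. Define
$$u(\mu)=R_{\mu\mathbf e_1}\mathbf 1_G=\underline\psi(P_{\mu\mathbf e_1}(G)),\qquad v(t)=\tfrac\gamma4\,[u(\mu_0+t)-u(\mu_0)].$$
For $x_1>\tau$, convexity shows that $\underline\psi$ has slope at least $\underline\psi(x_1)/x_1>0$ on $[x_1,1)$. Hence there is a constant $t_0>0$ with
$$v(t)-v(t')\gtrsim t-t'\qquad(-t_0\le t'\le t\le t_0).\tag{8}$$

An instance is specified by two functions vanishing outside $X\times\mathcal A$. One is an unknown perturbation $g$ of RKHS norm at most $B/2$. The other is a known penalty $\mathrm{pen}$ with values in $[0,\frac14]$. Set
$$f=(b+g)\mathbf e_1,\qquad r=\tfrac12+\tfrac14\mathbf 1_G-\tfrac\gamma4u(b)-\mathrm{pen},\qquad\Delta=\mathrm{pen}-v(g).$$
Then $r\in[0,1]$. Write $\Delta_\pi(s)=\int\Delta(s,a)\,\pi(da|s)$.

**Lemma 6.** *Suppose $\min_a\Delta(s,a)=0$ for every $s$. If $\Delta_\pi\ge t'$ on a set $A\subset X$ with $|A|>0$, then*
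$$\sup_sW_\pi(s)\ge t',\qquad\inf_sW_\pi(s)\gtrsim Ht'\psi(|A|).$$

*Proof.* For $V_0=H/2+\mathbf 1_G/4$, substitution gives $r(s,a)+\gamma R_{f(s,a)}V_0=V_0(s)-\Delta(s,a)$. Hence $V^*=V_0$. If $Q_{s,a}$ attains $R_{f(s,a)}V^*$, subtracting the Bellman equations gives
$$W_\pi(s)\ge\Delta_\pi(s)+\gamma\int\mathbb E_{Q_{s,a}}W_\pi\,\pi(da|s).\tag{9}$$
With $\underline W=\inf W_\pi\ge0$, we get $W_\pi\ge\Delta_\pi+\gamma\underline W$. This proves the first claim.

We next find a law $Q_A$ that attains $R_0V^*$ and has $Q_A(A)\gtrsim\psi(|A|)$. For $\rho=0$, take $P_0$. For $\rho>0$, the law $Q_0=P_0(\cdot\,|G^c)$ has divergence strictly below $\rho$, because $P_0(G)<\tau$. With $\theta=P_0(A)$, let $Q_1$ have density ratio
$$\frac12\cdot\frac{\psi(\theta)}{\theta}\mathbf 1_A+\frac12\cdot\frac{2-\psi(\theta)}{P_0(G^c)}\mathbf 1_{G^c}.$$
Since $\theta\phi(\psi(\theta)/\theta)\le\rho$, convexity gives
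$$2D(Q_1\|P_0)\le\rho+\phi(0)+\max_{[0,\,2/P_0(G^c)]}\phi .$$
So for a constant $\lambda>0$ independent of $A$, the law $Q_A=(1-\lambda)Q_0+\lambda Q_1$ lies in $\mathcal U(0)$. It gives no mass to $G$, so it attains $R_0V^*$. Also $Q_A(A)\ge\lambda\psi(\theta)/2\gtrsim\psi(|A|)$.

For $s\notin\mathcal D$ we have $f(s,\cdot)=0$, so (9) gives
$$W_\pi(s)\ge\gamma^2\underline W+\gamma t'Q_A(A).$$
At an arbitrary $(s,a)$, use the minimizer whose density ratio is constant on $G$ and constant on $G^c$. Its ratio on $G^c$ is at least one, so it gives mass at least a constant $c_0>0$ to $\mathcal D^c$. By (9),
$$\underline W\ge\gamma\big[(1-c_0)\underline W+c_0(\gamma^2\underline W+\gamma t'Q_A(A))\big]\ge\gamma^3\underline W+c_0\gamma^2t'Q_A(A).$$
The second claim follows from $1-\gamma^3\le3/H$ and $\gamma\ge\frac12$. ∎

### D.2 Hidden Bumps

**Lemma 7.** *Consider $J$ groups of $M$ cubes, all disjoint. Independently in each group, one cube is chosen uniformly, and a prescribed bump of magnitude at most $t$, supported in that cube, is added to $f$. Each cube has an associated set of "successful" policies, and no policy is successful for more than half the cubes of any group.*

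*Suppose the expected number of queries in these cubes is at most $JM\sigma^2/(128t^2)$. Then, with probability at least $1/7$, the output policy is unsuccessful for at least $J/8$ of the chosen cubes.*

*Proof.* Let $n_0=M\sigma^2/(16t^2)$. Averaged over groups, the probability of more than $n_0$ queries in a group is at most $1/8$.

Fix one group and the choices in the others. Stop the learner without output just before it exceeds $n_0$ queries in this group. Let $\mathbb P_i$ be the law of the stopped run when cube $i$ is chosen, and $\mathbb P_0$ its law when the group has no bump. The chain rule gives
$$\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac{n_0t^2}{2\sigma^2}=\frac M{32}.$$
By the inequalities of Pinsker and Jensen, the average of $\mathrm{TV}(\mathbb P_0,\mathbb P_i)$ is at most $1/8$. Under $\mathbb P_0$, the average success probability is at most $1/2$.

The expected fraction of successful groups is thus at most $\frac18+\frac18+\frac12=\frac34$. The unsuccessful fraction lies in $[0,1]$ and has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/7$. ∎

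### D.3 Proof of the Lower Bounds in Theorems 1 and 2

Fix an admissible $(w,h)$ and let $n=4\lceil1/w\rceil$. Cut $X$ into $n^d$ equal cubes $X_i$, and $\mathcal A$ into $n^m$ equal cubes $Y_j$. Let $x_i(s)$ and $y_j(a)$ be rescaled smooth bumps with values in $[0,1]$, supported in the interiors of these cubes. Each equals one on its *core*, the concentric cube of half the side.

Let $g$ be a sum of at most $2K$ terms $\pm t\,x_iy_j$ with disjoint supports. Its squared Sobolev norm of integer order $\alpha$ is $O(Kt^2w^{p-2\alpha})$. By interpolation, the same bound holds for $\alpha=\nu+p/2$, where it equals $O(t^2/h^2)$. Take $t=ch$, with $c$ so small that $g$ has RKHS norm at most $B/2$ and $t\le\min(t_0,\frac14)$.

**Step (i): traps.** Pair up the action cubes. Cut the core of each $X_i$ into $n^m/2$ equal slabs, one for each pair. On the slab assigned to $\{j,j'\}$, set
$$\mathrm{pen}(s,a)=t\,(1-y_j(a)-y_{j'}(a)),$$
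and set $\mathrm{pen}=0$ outside the slabs. The cubes $X_i\times Y_j$ now form $n^p/2$ pairs, each with its own slab of volume $\asymp w^p$.

Form $J=\min(\lfloor K\rfloor,n^p/2)$ disjoint groups of $\lfloor n^p/(2J)\rfloor$ pairs, so that $JM\asymp w^{-p}$. In each group hide one bump $-t\,x_iy_j$. Then $\Delta\ge0$. On a slab, $\Delta$ vanishes at the center of an untrapped action cube of its pair. Elsewhere it vanishes on the boundaries of the action cubes. So Lemma 6 applies.

If $X_i\times Y_j$ is trapped and $j'$ is the partner of $j$, then on their slab, (8) gives
$$\Delta(s,a)\ge t(1-y_j(a))+ct\,y_j(a)\gtrsim t\qquad(a\notin Y_{j'}).$$
Call $\pi$ successful for this cube if $\pi(Y_{j'}|s)>\frac12$ on more than half of the slab. No policy is successful for both members of a pair.

If $N\le cw^{-p}h^{-2}$, Lemma 7 applies. With probability at least $1/7$, we have $\Delta_{\hat\pi}\gtrsim h$ on a set of volume $\gtrsim Jw^p\gtrsim\min(1,Kw^p)$. Lemma 6 then gives
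$$\inf W_{\hat\pi}\gtrsim Hh\,\psi(Kw^p),\qquad\sup W_{\hat\pi}\gtrsim h.\tag{10}$$

**Step (ii): exits.** Fix a default action cube $Y_0$. On every $X_i$, set
$$\mathrm{pen}(s,a)=v(t\,x_i(s))\,(1-y_0(a)).$$
Declare $J=\min(\lfloor K\rfloor,n^d)$ state cubes *active*. On an active $X_i$, let $g=t\,x_i(y_j-y_0)$, where $j\ne0$ is hidden among $M=n^m-1$ possibilities. Elsewhere let $g=0$. The reward does not depend on which cubes are active.

On an inactive cube, $\Delta\ge0$, with equality on the core of $Y_0$. On an active cube and for $a\in Y_j$, we have $\Delta=v(tx_i)-v(tx_iy_j)\ge0$, with equality on the core of $Y_j$. For $a\notin Y_j$, (8) gives
$$\Delta=v(tx_i)(1-y_0)-v(-tx_iy_0)\gtrsim t\,x_i .$$
So Lemma 6 applies. Call $\pi$ successful for $X_i\times Y_j$ if $\pi(Y_j|s)>\frac12$ on more than half of the core of $X_i$. A policy is successful for at most one of the $M\ge3$ cubes in a group.

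Suppose the expected number of queries at active states is at most $cJw^{-m}h^{-2}$. Lemmas 6 and 7 then give, with probability at least $1/7$,
$$\inf W_{\hat\pi}\gtrsim Hh\,\psi(Kw^d).\tag{11}$$
This condition on the queries holds in each of the following cases.

- The learner is arbitrary and $N\le c\min(1,Kw^d)\,w^{-p}h^{-2}$.
- The design is fixed and $N\le cw^{-p}h^{-2}$. Activate the $J$ cubes with the fewest expected queries. Together they receive at most $NJn^{-d}$ in expectation.
- The learner is online and $N\le cw^{-p}h^{-2}$. Every state has a bounded conditional density, so the expected number of visits to active cubes is $O(NJn^{-d})$.

**Step (iii): conclusion.** In each construction the reward is the same for all hidden choices. Hence some instance has failure probability at least $1/7>0.1$. The bounds on $\inf W_{\hat\pi}$ apply to both criteria. Optimizing (10) and (11) over $(w,h)$ gives
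$$N_{\rm sim}\gtrsim\mathsf T(C\epsilon/H)+\mathsf E(C\epsilon/H),\qquad N_{\rm fix},\,N_{\rm on}\gtrsim\mathsf F(C\epsilon/H),$$
and (4) removes the constant from the argument.

For the uniform criterion, apply the second bound in (10) with $h=w^\nu=C\epsilon$. When $C\epsilon\le1$, it gives $N\gtrsim\epsilon^{-\beta_\infty}$ in all three access models. For larger $\epsilon$ this term is bounded by a constant and is absorbed by the others. ∎

## E Standard Uncertainty Sets

*Proof of Proposition 1.* For $\theta\le1$, the amplification function is as follows.

| Case | $\psi(\theta)$ |
|---|---|
| $\rho=0$ | $\theta$ |
| Order $k>1$, $\rho>0$ | $\asymp\theta^{1/q}$ |
| KL, $\rho>0$ | $\asymp1/\log(e/\theta)$ |
| TV, or order $k\in(0,1)$ | $\asymp1$ |

In the two middle rows, the upper bound follows from $\theta\phi(\psi(\theta)/\theta)\le\rho$. For small $\theta$, the lower bound follows by substituting a small multiple of the stated value into the binary divergence. For the remaining $\theta$, it follows from $\psi(\theta)\ge\theta$. The last row was shown in Appendix A.

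In the last two rows, the pair $h=w^\nu=C\eta\log(1/\eta)$ is feasible for $\mathsf T$ and $\mathsf F$. This matches the upper bound $\eta^{-\beta_\infty}$ from (4) up to logarithms.

In the first two rows, (4) lets us replace $\psi(\theta)$ by $\min(1,\theta)^{1/q}$, with $q=1$ when $\rho=0$. Use the coordinates $(\log(1/w),\log K)$, and recall that $h=w^\nu K^{-1/2}$. Each supremum then splits into two linear programs over cones, so it is attained on an extreme ray. The ray $w=1$ gives exponent $2$. The other rays give the following exponents.

| | Ray $K=1$ | Ray $K=w^{-p}$ (for $\mathsf T$) or $K=w^{-d}$ (for $\mathsf E,\mathsf F$) |
|---|---|---|
| $\mathsf T$ | $\frac{2\nu+p}{\nu+p/q}$ | $2+\frac{p}{\nu+p/2}\le\beta_0$ |
| $\mathsf E$ | $\frac{2\nu+m}{\nu+d/q}$ | $\beta_0$ |
| $\mathsf F$ | $\frac{2\nu+p}{\nu+d/q}$ | $\beta_0$ |

Taking maxima gives the stated formulas. For $q\le2$, every entry is at most $\beta_0$. This covers standard RL and $\chi^2$. ∎
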